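# The Price of Continuous Regularization in Sparse Latent Factor Models

Claude

*Autonomous unpublished manuscript*

Latent factor models predict preferences by factorizing a partially observed rating matrix. Zhu, Shen, and Ye (2016) sought sparse factors by regularizing every entry. For computation, they replaced the $L_0$-function by the $L_1$-function or by its truncation at a level $\tau$. This article determines the cost of that replacement, for global minimizers in the Gaussian model without predictors. Let $N$ be the total number of users and items, and let $d\ge\log^2N$ bound the expected number of ratings of each. When the true matrix and the true and fitted factors have entries in $[-1,1]$, the squared error per unit of penalty is at most of order $(d\tau^2)^{1/3}+\log N$, however many factors are fitted. For square matrices under uniform sampling, we prove three converses. First, for $d\ge\log^3N$ we find the minimax risk over an $L_1$-ball of bounded factorizations, up to constants. Second, once the cube root dominates the logarithm, the method incurs it on some exactly sparse matrices under every regularization weight. Third, if the bound on the factors is dropped and $d$ exceeds a large multiple of $\log^2N$, the cost rises to $\sqrt d$ for every $\tau>0$. The last two results concern the error on the observed cells when at least half as many factors as the rank are fitted. They extend to the Frobenius error, for any number of factors, when the sampling rate is bounded below.

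KEY WORDS: Collaborative filtering; Matrix completion; Minimax risk; Random rounding; Sparse factorization; Truncated $L_1$-penalty.

## 1. INTRODUCTION

A recommender system must estimate a large preference matrix from a few ratings per user. Low rank is the usual source of dimension reduction. Zhu, Shen, and Ye (2016), hereafter ZSY, proposed to go further by choosing a factorization $\Theta=AB^T$ with few nonzero entries. Suppose that $K$ factors are fitted and that the sampling probabilities are bounded below. Their bounds on the total squared error are then of order $s_0\log(NK/s_0)$ for the $L_0$-method and $s_1^2\log(NK)$ for the $L_1$-method. Here $s_q$ is the smallest value of $\|A\|_q+\|B\|_q$ over the admissible factorizations.

This theory leaves three questions open. It ranks the methods by upper bounds, which cannot show that one method is worse than another. It treats the exact $L_0$-function, whereas the computation uses a truncated $L_1$-function. Finally, it confines the factors to a box, whereas the cost functions used in computation do not.

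Statistically, we show that all three questions are governed by $d$, the number of ratings per user or item. We work with Gaussian noise, bounded true factors and preferences, and $d$ at least polylogarithmic in $N$. For the $L_1$-method in a box, the bound $s_1^2\log(NK)$ improves to $s_1(d^{1/3}+\log N)$. For square, uniformly sampled matrices, we find the minimax risk for every $s_1\ge2$ and every $K$, and the new bound attains it over an explicit range.

In the same design, two further results describe the error of global minimizers on the observed cells. First, the truncated penalty keeps the order $s_0\log N$ when $\tau$ is at most of order $(\log^3N/d)^{1/2}$, and loses it beyond that level. Second, the box is essential. Without it, there are sparse matrices on which no regularization weight and no $\tau>0$ improves the order of an unregularized fit of the correct rank.

Technically, the main tool is a random rounding of both factors. Rounding goes back to Maurey (Pisier 1981). Its use with code lengths to analyze $L_1$-penalties is due to Barron and coauthors; see Chatterjee and Barron (2014). Our addition is a mesh that adapts to the neighborhood of each user and item in the graph of observed cells. This removes the logarithmic factor from the leading term, so that the upper and lower bounds meet.

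With respect to earlier work, Soni et al. (2016) and Sambasivan and Haupt (2018) studied completion with one sparse and one dense factor. Klopp et al. (2019) obtained minimax rates under exact row sparsity, and Klopp (2015) under a rank constraint. None of these treats a joint $L_1$-budget on both factors. Limitations of convex relaxations were found by Bach, Mairal, and Ponce (2008), Oymak et al. (2015), and Richard, Obozinski, and Vert (2014), but the penalties here are not convex in $\Theta$. Zhang, Wainwright, and Jordan (2017) exhibited poor local optima of separable penalties for specially built regression designs. Our lower bounds concern global optima under uniform sampling. It is known that rescaling the factors can weaken a penalty (Haeffele and Vidal 2015; Cohen and Leplat 2024), and we quantify the resulting error.

The remainder has six parts. Sections 2 and 3 give the model and the methods. Section 4 states the results, and Section 5 applies them to two examples. Section 6 discusses their scope. The proofs are in Section 7.

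## 2. LATENT FACTOR MODELS AND PREDICTION ERRORS

### 2.1 Model

There are $U$ users and $M$ items. The rating matrix is $R=\Theta_0+(\xi_{ji})$, with standard normal $\xi_{ji}$. Cell $(j,i)$ is observed when $z_{ji}=1$, which has probability $\delta_{ji}$. All $\xi_{ji}$ and $z_{ji}$ are independent, and $\Omega$ is the set of observed cells.

Put $N=U+M$ and $\nu=\log N$. Let $d\in[\nu^2,N]$ bound every row sum and column sum of $(\delta_{ji})$. The *uniform design* is the case $U=M=n$, $\delta_{ji}=p$, and $d=np$.

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences unless they are numbered. We assume that $N\ge C$. "With high probability" means with probability at least $1-CN^{-2}$.

### 2.2 Prediction Errors

The norms $\|\cdot\|_0$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ are entrywise. For a set $\Gamma$ of cells, write

$$\|X\|_\Gamma^2=\sum_{(j,i)\in\Gamma}x_{ji}^2,\qquad \|X\|_\delta^2=\sum_{j,i}\delta_{ji}x_{ji}^2 .$$

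Thus $\|\hat\Theta-\Theta_0\|_\Omega^2$ is the error on the observed cells, and $\|\hat\Theta-\Theta_0\|_\delta^2$ is the expected error on a fresh sample of cells. The latter is $2UM$ times the Kullback–Leibler loss of ZSY (Section 4.2). The map $T$ truncates every entry of a matrix to $[-1,1]$.

## 3. METHODS OF REGULARIZATION

Define

$$J_\tau(u)=\frac{\min(|u|,\tau)}{\min(1,\tau)}\quad(0<\tau\le\infty),\qquad J_0(u)=I(u\ne0).$$

For $0<\tau\le1$ this is the truncated $L_1$-function used by ZSY, and $J_\infty(u)=|u|$. Let $P_\tau(A,B)$ be the sum of $J_\tau$ over all entries of $A$ and $B$. The cost function is

$$\|R-AB^T\|_\Omega^2+\lambda P_\tau(A,B),\qquad A\in\mathbb R^{U\times K},\ B\in\mathbb R^{M\times K}.\tag{1}$$

A pair $(A,B)$ is *bounded* if $\|A\|_\infty,\|B\|_\infty\le1$. A *bounded estimate* is $\hat\Theta=\hat A\hat B^T$, where $(\hat A,\hat B)$ minimizes (1) over bounded pairs. On such pairs, $\tau=1$ gives the $L_1$-method. A *free estimate* minimizes (1) over all pairs. Since the infimum need not be attained, we accept in both cases any measurably chosen pair whose cost is within 1 of it.

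ZSY also require each factor to have the same rank as the product. We omit this requirement, and explain in Section 6 why it does not affect the results on (1).

## 4. THEORY

### 4.1 Main Results

Theorem 1 covers the $L_0$-, truncated $L_1$-, and $L_1$-methods together, under arbitrary sampling probabilities.

**Theorem 1 (Error bound for bounded estimates).** Let $0\le\tau\le1$ and $\Lambda=(d\tau^2)^{1/3}+\nu$. Suppose that $\|\Theta_0\|_\infty\le1$ and $\Theta_0=A_0B_0^T$ for a bounded pair with at most $K$ columns. There is a constant $C_1$ such that, if $\lambda\ge C_1\Lambda$, a bounded estimate satisfies, with high probability,

$$\|\hat\Theta-\Theta_0\|_\Omega^2+\|T\hat\Theta-\Theta_0\|_\delta^2\le C\lambda\{P_\tau(A_0,B_0)+1\}.$$

The bound does not involve $K$. For $\tau=1$ it is linear in $s_1$, computed over bounded factorizations. Consider the uniform design with $d\ge\nu^3$ and true rank $r_0$. The bound is then smaller than the low-rank rate $nr_0$ whenever $s_1/r_0\ll n/d^{1/3}$. For such matrices, the ordering of these two rates in ZSY (Section 4.1) is reversed.

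Theorem 2 shows how far any method can go. Let $\mathcal F(s,K)$ consist of the matrices $\Theta=AB^T$ with $\|\Theta\|_\infty\le1$, where $(A,B)$ is bounded, has $K$ columns, and satisfies $\|A\|_1+\|B\|_1\le s$.

**Theorem 2 (Minimax risk over an $L_1$-ball).** In the uniform design, let $d\ge\nu^3$, $s\ge2$, and $K\ge1$. Then, up to absolute constants,

$$\inf_{\hat\Theta}\sup_{\Theta_0\in\mathcal F(s,K)}E\|\hat\Theta-\Theta_0\|_\delta^2\asymp\min\left\{ps^2,\ \sqrt{ps^3\log\Big(e+\frac{n^2}{ps^3}\Big)},\ d^{1/3}s,\ n\min(K,d)\right\},$$

where the infimum is over all estimators.

As $s$ increases, the risk grows with exponents $2$, $3/2$, and $1$, apart from the logarithm, and then saturates. Put $s_*=n/d^{1/3}$. The third term is the smallest when $s_*\le s\le s_*\min(K,d)$. On that range, the bounded $L_1$-estimate with $\lambda=C_1\Lambda$, truncated by $T$, is rate optimal.

### 4.2 Lower Bounds for Every Tuning

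An exactly sparse matrix could still be easier for these methods than a general member of $\mathcal F(s,K)$. The next two theorems show that it need not be.

For $r_0k\le n$, let $\Theta_{r_0,k}$ be the $n\times n$ matrix with $r_0$ disjoint diagonal $k\times k$ blocks of ones, and zeros elsewhere. The indicators of the blocks give a sparsest factorization. It has $s_0=2r_0k$ nonzero entries, and its penalty is $s_0$ for every $\tau$.

**Theorem 3 (Lower bound for bounded estimates).** There are constants $c_2,C_2$ with the following property. In the uniform design, let $0<\tau\le1$ and $\Theta_0=\Theta_{r_0,k}$, where

$$C_2\nu\le pk\le c_2(d\tau^2)^{1/3}.$$

With high probability, simultaneously for all $\lambda\ge0$ and $K\ge r_0/2$, every bounded estimate satisfies

$$\|\hat\Theta-\Theta_0\|_\Omega^2\ge\frac{pk}{16}\,s_0=\frac18\|\Theta_0\|_\delta^2 .\tag{2}$$

**Theorem 4 (Lower bound for free estimates).** In the uniform design, let $\Theta_0=\Theta_{r_0,k}$, where $C_2\nu\le pk\le c_2\sqrt d$. With high probability, every free estimate satisfies (2), simultaneously for all $\lambda\ge0$, $K\ge r_0/2$, and $0<\tau\le\infty$.

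Because the statements are simultaneous, they cover tuning by cross-validation or by an oracle. They also give

$$\|\hat\Theta-\Theta_0\|_F^2\ge (p/8)\|\Theta_0\|_F^2\quad\text{for every }K.$$

Indeed, the Frobenius norm dominates $\|\cdot\|_\Omega$, and for $K<r_0/2$ the Eckart–Young theorem gives an error of at least $\|\Theta_0\|_F^2/2$.

The exponents have a simple explanation, which Section 7.3 makes precise. Consider a factor that loads fully on $l$ items and has user loadings of size $(pl)^{-1/2}$. By fitting noise alone, it can lower the residual sum of squares by order $n$. Its $L_1$-cost is $l+n(pl)^{-1/2}$, whose minimum is of order $n/d^{1/3}$. To exclude such factors, $\lambda$ must be at least of order $d^{1/3}$, and a weight that large also erases true blocks with $pk\ll d^{1/3}$. Without the box, rescaling lowers the cost of the false factor to order $n/\sqrt d$.

## 5. EXAMPLES

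Both examples use $\Theta_{r_0,k}$ in the uniform design, and their conclusions hold with high probability.

*Example 1: Bounded factors.* Let $d\tau^2\ge C\nu^3$ for a large $C$, and take $k=\lfloor c_2(d\tau^2)^{1/3}/p\rfloor$. By Theorems 1 and 3, the best-tuned bounded estimate has error of exact order $(d\tau^2)^{1/3}s_0$ on $\Omega$. The bounded $L_0$-estimate has error at most $C\nu s_0$.

*Example 2: Free factors.* Let $d\ge C\nu^2$ for a large $C$, and take $k=\lfloor c_2\sqrt d/p\rfloor$. By Theorem 4, every free estimate with $\tau>0$ and $K\ge r_0/2$ has error at least $c\sqrt d\,s_0$ on $\Omega$. For $\lambda=0$ and $K=r_0$, comparison with $\Theta_0$ and Lemma 3 below give an error of at most $Cnr_0\le C\sqrt d\,s_0$. Regularization therefore gains at most a constant factor.

Table 1. Order of $\|\hat\Theta-\Theta_0\|_\Omega^2/s_0$ under the best choice of $\lambda$ and $K\ge r_0/2$

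| Method | Matrix | Order |
|---|---|---|
| Bounded, $d\tau^2\le\nu^3$, including $L_0$ | Any $\Theta_{r_0,k}$ | At most $\log N$ |
| Bounded, $d\tau^2\ge C\nu^3$ | Example 1 | $(d\tau^2)^{1/3}$ |
| Bounded $L_1$ | Example 1 with $\tau=1$ | $d^{1/3}$ |
| Free, any $\tau>0$, including $L_1$ | Example 2 | $d^{1/2}$ |

## 6. DISCUSSION

The results suggest two changes to sparsity pursuit. The factors should be bounded explicitly, and $\tau$ should shrink roughly as $d^{-1/2}$.

Theorems 1, 3, and 4 use the penalty only through inequalities. With other constants, they hold for any penalty between $J_\tau$ and $2J_\tau$. This includes suitably scaled SCAD and minimax concave penalties that become flat at $\tau$.

The same three theorems hold under the rank requirement of ZSY, provided that $(A_0,B_0)$ meets it. The proofs compare an estimate only with $(A_0,B_0)$, with zero, and with the pairs of Lemma 4. Those pairs meet the requirement after an arbitrarily small perturbation.

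Two limitations remain. First, we treat global minimizers, whereas an alternating algorithm returns a stationary point, which may behave differently. Second, when $p\to0$, Theorems 3 and 4 are sharp for the error of $\hat\Theta$ on the observed cells. We have not proved the same lower bounds for the error on fresh cells. Theorems 1 and 2 do cover that error.

## 7. TECHNICAL PROOFS

Write $W=(z_{ji}\xi_{ji})$ and

$$F(X)=\|X-\Theta_0\|_\Omega^2-2\langle W,X-\Theta_0\rangle .$$

This differs from $\|R-X\|_\Omega^2$ by a term that does not involve $X$. For an estimate, put $\Delta=\hat\Theta-\Theta_0$ and $\hat P=P_\tau(\hat A,\hat B)$.

Since $d\ge\nu^2$, binomial and chi-square tail bounds give the following with high probability. Every row and column has at most $2d$ observed cells, and every row and column of $W$ has squared norm at most $Cd$. We use these events without further comment.

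### 7.1 Rounding and the Proof of Theorem 1

**Lemma 1 (Adaptive rounding).** Let $\Gamma$ have at most $D\ge\nu^2$ cells in each row and column. Let $1/N\le\tau\le1$ and $\kappa\ge4\nu$. There are a countable set $\mathcal C$ of matrices and a function $\ell\ge0$ with $\sum_{X\in\mathcal C}e^{-\ell(X)}\le2$ such that the following holds. For every bounded pair, with any number of columns, some random $\tilde X\in\mathcal C$ satisfies

$$E\tilde X=AB^T,\qquad E\ell(\tilde X)\le17\kappa P_\tau(A,B),\qquad E\|\tilde X-AB^T\|_\Gamma^2\le\frac{6D\tau^2}{\kappa^2}P_\tau(A,B).$$

*Proof.* View $\Gamma$ as a bipartite graph on $N$ vertices. A column of $A$ and the matching column of $B$ together form a vector indexed by these vertices.

*The code.* For a vector $q$ of $N$ nonnegative integers, put $|q|=\sum_xq_x$ and

$$G_x=\sum_{y\sim x}q_y,\qquad \alpha_x=\min\Big(\nu,\frac D{\nu G_x}\Big),\qquad \beta_x=\max(1,\alpha_x),\qquad t_x=\frac{\tau\beta_x}\kappa,$$

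with $D/0=\infty$. Then $\tau/\kappa\le t_x\le\tau$. Let $\mathcal G(q)=\prod_x(t_x\mathbb Z\cap[-2,2])$.

Coordinate $x$ has at most $4N\kappa$ nonzero grid points. The sum of $e^{-\kappa J_\tau}$ over them is at most

$$2\sum_{m\ge1}e^{-m\beta_x}+4N\kappa e^{-\kappa}\le4e^{-\alpha_x}+\frac4N\le\frac8N+\frac{4\nu G_x}D .$$

Since $\sum_xG_x\le D|q|$, it follows that

$$\sum_{w\in\mathcal G(q)}\exp\Big\{-\kappa\sum_xJ_\tau(w_x)\Big\}\le e^{8+4\nu|q|}.$$

A *symbol* is a pair $(q,w)$ with $0\ne w\in\mathcal G(q)$. Give it the length $\kappa\sum_xJ_\tau(w_x)+6\nu|q|+10$. The sum of $e^{-\text{length}}$ over symbols is at most $e^{-2}(1-N^{-2})^{-N}\le1/2$. Over finite sequences of symbols, with lengths added, the sum is therefore at most 2.

A sequence represents the sum of the rank-one matrices given by its vectors $w$, and the empty sequence represents zero. Let $\mathcal C$ be the set of represented matrices. Let $\ell(X)$ be the infimum of the lengths of the sequences that represent $X$.

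*The rounding.* Treat the columns independently. For one column $w\in[-1,1]^N$, put

$$u_x=J_\tau(w_x),\qquad \rho=\sum_xu_x,\qquad \bar u_x=\sum_{y\sim x}u_y .$$

Draw independent Poisson variables $q_x$ with means $\kappa u_x/\nu$. Given $q$, round each $w_x$ independently and without bias to an adjacent multiple $\tilde w_x$ of $t_x$. Record the symbol $(q,\tilde w)$ if $\tilde w\ne0$. The resulting matrix is unbiased.

By concavity, $EJ_\tau(\tilde w_x)\le u_x$. Also $E\nu|q|=\kappa\rho$, and

$$\Pr(\tilde w\ne0)\le\sum_x\min(1,\kappa|w_x|/\tau)\le\kappa\rho .$$

The expected recorded length is thus at most $17\kappa\rho$.

*The variance.* The conditional variance $v_x$ of $\tilde w_x$ satisfies $v_x\le t_x\min(t_x,|w_x|)\le t_x\tau u_x\le u_x$. Considering the cases $\beta_x=1$ and $\beta_x=\alpha_x$ gives

$$v_x\le\tau^2/\kappa^2+\tau^2u_x\alpha_x/\kappa .$$

On an edge $xy$, the conditional variance of $\tilde w_x\tilde w_y$ is

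$$v_xw_y^2+v_yw_x^2+v_xv_y\le2(v_xu_y+v_yu_x).$$

Its sum over the edges is at most $2\sum_xv_x\bar u_x$.

Because $D\ge\nu^2$, we have $\alpha_x\le2D/\{\nu(G_x+1)\}$. The variable $G_x$ is Poisson with mean $\kappa\bar u_x/\nu$, and a Poisson variable $G$ satisfies $EG\cdot E(G+1)^{-1}\le1$. Hence $\bar u_xE\alpha_x\le2D/\kappa$. Together with $\sum_x\bar u_x\le D\rho$, this yields

$$2E\sum_xv_x\bar u_x\le6D\tau^2\rho/\kappa^2 .$$

Variances and lengths add over the columns. ∎

**Lemma 2 (Noise bound).** Fix a matrix $\Theta$, a number $\gamma>0$, and $\tau,\kappa$ as in Lemma 1. With high probability, every bounded pair, with $X=AB^T$, satisfies

$$2\langle W,X-\Theta\rangle\le\gamma\|X-\Theta\|_\Omega^2+C\Big(\frac{\gamma d\tau^2}{\kappa^2}+\frac\kappa\gamma\Big)P_\tau(A,B)+\frac{4\nu}\gamma .$$

*Proof.* Condition on $\Omega$, and apply Lemma 1 with $\Gamma=\Omega$ and $D=2d$. For any fixed $Y$, the variable $\exp(\gamma\langle W,Y\rangle-\gamma^2\|Y\|_\Omega^2/2)$ has mean 1. By Markov's inequality and a union bound, with probability at least $1-2N^{-2}$,

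$$2\langle W,\tilde X-\Theta\rangle\le\gamma\|\tilde X-\Theta\|_\Omega^2+2\{\ell(\tilde X)+2\nu\}/\gamma\quad\text{for all }\tilde X\in\mathcal C .$$

Average this inequality over the rounding of $(A,B)$. ∎

*Proof of Theorem 1.* Put $\tau'=\max(\tau,1/N)$ and $\kappa=4\Lambda$. Then $P_{\tau'}\le P_\tau$ and $d\tau'^2\le\Lambda^3$. Write $P_0=P_\tau(A_0,B_0)$.

Comparison with $(A_0,B_0)$ gives $F(\hat\Theta)+\lambda\hat P\le\lambda P_0+1$. Apply Lemma 2 with $\tau'$, $\Theta=\Theta_0$, and $\gamma=1/2$. For large $C_1$, we obtain

$$\|\Delta\|_\Omega^2+\lambda\hat P\le2\lambda P_0+18\nu .\tag{3}$$

For the second error, let $f_{ji}(X)=(TX-\Theta_0)_{ji}^2\in[0,4]$, and let $z'$ be an independent copy of $z$. The sums below run over all cells. Given the data,

$$E\exp\Big\{-\frac14\sum z'f(\hat\Theta)\Big\}\le\exp\Big\{-\frac18\sum\delta f(\hat\Theta)\Big\}.$$

Hence, with high probability,

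$$\|T\hat\Theta-\Theta_0\|_\delta^2\le2\sum z'f(\hat\Theta)+16\nu .\tag{4}$$

Now condition on $z+z'$ instead. Apply Lemma 1 to its support, with $D=4d$ and $\tau'$. The variables $z'_{ji}-z_{ji}$ are conditionally independent and symmetric. For fixed $X$, therefore,

$$E\exp\Big\{\frac14\sum(z'-z)f(X)\Big\}\le\exp\Big\{\frac18\sum(z+z')f(X)\Big\}.$$

So, with high probability, every $\tilde X\in\mathcal C$ satisfies

$$\sum z'f(\tilde X)\le3\sum zf(\tilde X)+8\ell(\tilde X)+16\nu .$$

Entrywise, $f(\hat\Theta)\le2f(\tilde X)+2(\tilde X-\hat\Theta)^2$ and $f(\tilde X)\le(\tilde X-\Theta_0)^2$. Averaging over the rounding of $(\hat A,\hat B)$ gives

$$\sum z'f(\hat\Theta)\le6\|\Delta\|_\Omega^2+C\Lambda\hat P+32\nu .$$

Combine this with (3) and (4). ∎

### 7.2 Proof of Theorem 2

Put $g=\log\{e+n^2/(ps^3)\}$, and note that $ps_*^3=n^2$. In this subsection, $a_k$ and $b_k$ are the columns of a factorization that places $\Theta_0$ in $\mathcal F(s,K)$, and $\rho_k=\|a_k\|_1+\|b_k\|_1$.

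*The upper bounds $ps^2$, $nd$, and $d^{1/3}s$.* We have $\|\Theta_0\|_F\le\sum_k\|a_k\|_2\|b_k\|_2\le s/2$ and $\|\Theta_0\|_F\le n$. The zero estimator thus has risk at most $\min(ps^2,nd)$. Theorem 1 gives the risk $Cd^{1/3}s$, because the loss of $T\hat\Theta$ never exceeds $N^2$.

*The upper bound $nK$.* This step is standard. Bandeira and van Handel (2016, Theorem 3.1), with Gaussian concentration, give the following. An $n\times n$ matrix with independent $N(0,\sigma_{ji}^2)$ entries has expected squared operator norm at most

$$C\Big(\max_j\sum_i\sigma_{ji}^2+\max_i\sum_j\sigma_{ji}^2+\nu\max_{j,i}\sigma_{ji}^2\Big).$$

Apply this, given $\Omega$, to $W$. Apply it also, after Gaussian symmetrization, to the matrix with entries $(z_{ji}-p)(\Theta_0)_{ji}$. It follows that $Y=(z_{ji}R_{ji}/p)$ satisfies $E\|Y-\Theta_0\|_{\rm op}^2\le Cd/p^2$. A best rank-$K$ approximation of $Y$ has squared Frobenius error at most $8K\|Y-\Theta_0\|_{\rm op}^2$. Its risk is therefore at most $CnK$.

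*The upper bound $\sqrt{ps^3g}$.* If $g\ge ps$, the zero estimator suffices. Otherwise, put $t=\sqrt{g/(ps)}<1$. Order the columns by decreasing $\rho_k$, so that $\rho_k\le s/k$, and let $X=\sum_{k\le1/t}a_kb_k^T$. Then

$$\|TX-\Theta_0\|_F^2\le2\|X-\Theta_0\|_1\le2\sum_{k>1/t}\rho_k^2\le2ts^2 .$$

For $k\le1/t$, round the entries of $a_k$ and $b_k$ independently and without bias to adjacent multiples of $kt$. The product $\tilde X$ satisfies

$$E\|\tilde X-X\|_F^2\le3\sum_kkt\rho_k^2\le3ts^2,$$

and the expected $L_1$-norm of the rounded pair is at most $s$. By Markov's inequality, some outcome has $L_1$-norm at most $3s$ and $\|\tilde X-X\|_F^2\le9ts^2$. For that outcome, $\|T\tilde X-\Theta_0\|_F^2\le22ts^2$.

Let $\mathcal N$ be the set of truncated products of all pairs on these grids with $L_1$-norm at most $3s$. Weighting each pair by $\exp\{-(g/t)(\|A\|_1+\|B\|_1)\}$ shows that

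$$\log|\mathcal N|\le\frac{3gs}t+2n\sum_{k\ge1}\log\Big(1+2\sum_{m\ge1}e^{-gkm}\Big)\le\frac{3gs}t+Cne^{-g}.$$

Let $\hat X$ minimize $F$ over $\mathcal N$. For $X\in\mathcal N$, direct computation gives

$$Ee^{-F(X)/4}=\prod_{j,i}\big\{1-p+pe^{-(X-\Theta_0)_{ji}^2/8}\big\}\le e^{-\|X-\Theta_0\|_\delta^2/12}.$$

Hence $E\exp\{\|\hat X-\Theta_0\|_\delta^2/12-F(\hat X)/4\}\le|\mathcal N|$. Jensen's inequality now yields

$$E\|\hat X-\Theta_0\|_\delta^2\le3\min_{X\in\mathcal N}\|X-\Theta_0\|_\delta^2+12\log|\mathcal N| .$$

The bound follows because $pts^2=gs/t=\sqrt{ps^3g}$ and $ne^{-g}\le ne^{-g/2}\le\sqrt{ps^3}$.

*The lower bound for $s\le s_*$.* We embed a sparse normal means problem, as in Donoho and Johnstone (1994). Put

$$l=\lfloor s/2\rfloor,\qquad m_0=\sqrt{pl^3/g},\qquad m=\max(l,\lceil m_0\rceil)\le n .$$

There is a set of vectors $\omega\in\{0,1\}^n$, each with at most $m$ ones, with pairwise Hamming distances at least $cm$ and log-cardinality at least $cm\log(en/m)$. This is Lemma 4.10 of Massart (2007), applied with weight $\min(m,\lfloor n/4\rfloor)$.

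Let $b$ be the indicator of $l$ items. Consider the matrices $\alpha\omega b^T$, where

$$\alpha^2=\min\{l^2/m^2,\ c\log(en/m)/(pl)\}.$$

They lie in $\mathcal F(s,1)$, and their pairwise Kullback–Leibler divergences are at most $pl\alpha^2m$. If the constant in $\alpha$ is small, Fano's inequality (Tsybakov 2009, Chapter 2) bounds the risk below by

$$c\min\{pl^3/m,\ m\log(en/m)\}.$$

Here $pl^3/m\ge\min(pl^2,m_0g)/2$. Since $ps^3\le n^2$, we also have $m\log(en/m)\ge m_0\log(en/m_0)\ge m_0g/2$. The risk is thus at least $c\min(ps^2,\sqrt{ps^3g})$.

At $s=s_*$ this bound is of order $n$. By monotonicity in $s$, it also settles the range $s_*\le s\le3s_*$, where $d^{1/3}s\le3n$.

*The lower bound for $s\ge3s_*$.* In turn, let $l$, $K'$, and $h$ be the largest powers of two with

$$l\le s_*,\qquad K'\le\min\{s/(3s_*),K,d/2\},\qquad h\le\min(K',pl).$$

Put $w=l/h$ and $\alpha=(pw)^{-1/2}\le1$. Either $h=K'$ or $w<2/p$, and in both cases $K'w\le n$.

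Take $K'/h$ disjoint groups of $l$ items. On each group, set $\Theta_0=\alpha\Sigma\otimes\mathbf 1_w^T$, with a separate arbitrary sign matrix $\Sigma\in\{\pm1\}^{n\times h}$. Set all other entries to zero. With a Hadamard matrix $H$ of order $h$, each group has the bounded factorization

$$A=\alpha\Sigma H/h,\qquad B=H\otimes\mathbf 1_w .$$

Here $\|B\|_1=hl$ and $\|A\|_1\le\sqrt{nh}\,\|A\|_F=hn/\sqrt{pl}$. The total $L_1$-norm is at most $K'(l+n/\sqrt{pl})\le3K's_*\le s$.

The class therefore contains a hypercube with $nK'$ signs. Changing one sign gives divergence 2 and squared distance 4 in $\|\cdot\|_\delta$. Assouad's lemma (Tsybakov 2009, Chapter 2) bounds the risk below by $cnK'\ge c\min(d^{1/3}s,nK,nd)$. ∎

### 7.3 Proofs of Theorems 3 and 4

The design is uniform in this subsection. The covering argument in the next lemma is that of Zheng (2026, Lemma A.1). Sign patterns were used in collaborative filtering by Srebro, Alon, and Jaakkola (2005).

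**Lemma 3 (Noise and rank).** With high probability, every matrix $Y$ satisfies

$$\langle W,Y\rangle\le C\sqrt{n\min\{\operatorname{rank}(Y),d\}}\ \|Y\|_\Omega .$$

*Proof.* The bound with $d$ follows from $\|W\|_F^2\le Cnd$. For the other, fix $\Omega$ and $r\ge1$. Consider the unit vectors obtained by restricting matrices of rank at most $r$ to $\Omega$ and normalizing. Before normalization, their coordinates are quadratic polynomials in $q=2nr$ variables.

Suppose that $m$ of these vectors are $\epsilon$-separated, where $\epsilon\le2$ and $\log m\ge q$. A random hyperplane through zero separates a given pair with probability at least $\epsilon/\pi$. Hence some $L=\lceil7\epsilon^{-1}\log m\rceil$ hyperplanes strictly separate all pairs.

By Warren (1968), $L\ge q$ quadratic polynomials in $q$ variables take at most $(8eL/q)^q$ strict sign patterns. Thus $m\le(8eL/q)^q$, which gives $\log m\le Cq\log(3/\epsilon)$. Dudley's entropy bound and Gaussian concentration now bound the supremum of $\langle W,\cdot\rangle$ over the unit vectors by $C\sqrt{nr}$, with probability at least $1-e^{-nr}$. Sum over $r$. ∎

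**Lemma 4 (Factors that fit noise).** Let $l\in[1/p,n]$ be a power of two. There is an integer $m$ with $\max\{n/(2l),d/(4\nu)\}\le m\le d$ such that the following holds with high probability. For every $K'\le m$ there is a product $X=AB^T$, with $K'$ columns, that satisfies

$$2\langle W,X\rangle-2\|X\|_\Omega^2\ge c_3nK' .\tag{5}$$

The entries of $A$ are at most $(pl)^{-1/2}$ in absolute value. Each column of $B$ has $l$ nonzero entries, all equal to $\pm1$.

*Proof.* Put $h=\max(1,\lfloor pl/\nu\rfloor)$ and $m=h\lfloor n/l\rfloor$. On each of $\lfloor n/l\rfloor$ disjoint groups of $l$ items, place $h$ columns of a Hadamard matrix of order $l$. This gives an $n\times m$ matrix $\bar B$ with $\bar B^T\bar B=lI$, whose rows $\bar b_i$ have squared norm at most $h$.

For a column $b$ of $\bar B$, the coordinates of $Wb$ are independent. Each is a centered normal variable whose variance is binomial with parameters $l$ and $p$. By the Paley–Zygmund inequality, that variance is at least $pl/2$ with probability at least $1/8$. Hoeffding's inequality then gives $\|Wb\|_1\ge c_4n\sqrt{pl}$ for all columns $b$, with high probability, where $c_4\le1$.

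Let $B$ consist of the first $K'$ columns of $\bar B$. Put $A=t\operatorname{sign}(WB)$, where $t=c_4/(16\sqrt{pl})$. Then $\langle W,X\rangle=t\|WB\|_1\ge c_4^2nK'/16$.

We claim that $\|X\|_\Omega^2\le8pl\,t^2nK'=c_4^2nK'/32$. If $h=1$, the columns of $B$ have disjoint supports, and the claim holds because each item has at most $2d$ ratings.

If $h>1$, then $pl/h\ge\nu$, and we use the matrix Chernoff bound (Tropp 2012). Consider a sum of independent positive semidefinite $m\times m$ matrices of norm at most $h$, whose mean has norm $\mu_0$. The bound states that the norm of the sum exceeds $8\mu_0$ with probability at most $m(e/8)^{8\mu_0/h}$. Thus, with high probability, $\|\sum_iz_{ji}\bar b_i\bar b_i^T\|_{\rm op}\le8pl$ for all $j$. This proves the claim, and (5) follows with $c_3=c_4^2/16$. ∎

We now prove both theorems together. Call a pair *admissible* if it is bounded, in Theorem 3, or arbitrary, in Theorem 4. Define

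$$\mu=\lambda_*=(d\tau^2)^{1/3}\ \text{ in Theorem 3},\qquad \mu=\sqrt d,\quad \lambda_*=d/J_\tau(\sqrt d)\ \text{ in Theorem 4}.$$

In both cases, $\nu\le\mu\le\min(\lambda_*,\sqrt d)$ and $pk\le c_2\mu$. We first establish two properties, each with high probability.

**(I)** There is an integer $m\le d$ with $m^2\ge d\mu/16$ such that, for each $K'\le m$, some admissible pair with $K'$ columns satisfies (5) and $P_\tau\le3nK'/\lambda_*$.

**(II)** For a fixed $\gamma\ge1$, every admissible pair, with $X=AB^T$, satisfies

$$2\langle W,X\rangle\le\gamma\|X\|_\Omega^2+C\gamma^{-1/3}\lambda_*P_\tau(A,B)+4\nu .$$

*Verification for bounded pairs.* Use Lemma 4 with $n/(2\mu)<l\le n/\mu$. The penalty per column is at most $l+n/(\tau\sqrt{pl})\le3n/\mu$. Since $d\ge\mu^3\ge\mu\nu^2$, we also have $m^2\ge d^2/(16\nu^2)\ge d\mu/16$. This proves (I). Property (II) is Lemma 2 with $\Theta=0$ and $\kappa=4\gamma^{2/3}\mu$. That lemma applies because $d\tau^2\ge1$.

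*Verification for free pairs.* Use Lemma 4 with $1/p\le l<2/p$, so that $m\ge d/4$. Replace $(A,B)$ by $(A/y,yB)$. The penalty per column is then at most $nJ_\tau(1/y)+lJ_\tau(y)$. If $\tau\ge\sqrt d$, the choice $y=\sqrt d$ makes this at most $3n/\lambda_*$. If $\tau<\sqrt d$, it tends to $lJ_\tau(\sqrt d)<2n/\lambda_*$ as $y\to\infty$. This proves (I).

For (II), set to zero every row of $A$ or $B$ that has an entry larger than $\sqrt d$ in absolute value. There are at most $P_\tau/J_\tau(\sqrt d)=\lambda_*P_\tau/d$ such rows, where $P_\tau=P_\tau(A,B)$. Call the new pair $(A',B')$ and its product $X'$.

By concavity, $|u|/\sqrt d\le\lambda_*J_\tau(u)/d$ for $|u|\le\sqrt d$. Hence $(A',B')/\sqrt d$ is a bounded pair with $L_1$-norm at most $\lambda_*P_\tau/d$. Apply Lemma 2 to it with truncation level 1, $\Theta=0$, $\kappa=4\gamma^{2/3}d$, and $\gamma d$ in place of $\gamma$. Multiplying by $d$ gives

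$$2\langle W,X'\rangle\le\gamma\|X'\|_\Omega^2+C\gamma^{-1/3}\lambda_*P_\tau+4\nu .$$

The matrix $X-X'$ is supported on the deleted users and items, where $W$ has squared norm at most $C\lambda_*P_\tau$. Therefore

$$2\langle W,X-X'\rangle\le\gamma\|X-X'\|_\Omega^2+C\gamma^{-1}\lambda_*P_\tau .$$

The supports of $X'$ and $X-X'$ are disjoint, so adding the two inequalities proves (II). None of the events used for free pairs depends on $\tau$.

*A comparison inequality.* Put $Q=pr_0k^2\ge C_2\nu$. For large $C_2$, with high probability, each row and column of each block has between $pk/2$ and $2pk$ observed cells. Thus $Q/2\le\|\Theta_0\|_\Omega^2\le2Q$. With high probability we also have $|\langle W,\Theta_0\rangle|\le Q$.

It follows that $F(X)\le2\|X\|_\Omega^2-2\langle W,X\rangle+6Q$ for every $X$. Comparing an estimate with an admissible pair that has at most $K$ columns and product $X$ gives

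$$\lambda\hat P-2\langle W,\Delta\rangle\le2\|X\|_\Omega^2-2\langle W,X\rangle+\lambda P_\tau(A,B)+7Q .\tag{6}$$

Put $\eta=c_3/12$. Fix an absolute constant $\gamma\ge1$ for which the coefficient $C\gamma^{-1/3}$ in (II) is at most $\eta$. The events above do not depend on $\lambda$ or $K$. On their intersection, suppose that (2) fails, so that $\|\Delta\|_\Omega^2<Q/8$.

*Case 1: $\lambda\le2\eta\lambda_*$.* Insert into (6) the pair from (I) with $K'=\min(K,m)$. Since $\operatorname{rank}(\Delta)\le K+r_0\le3K$, Lemma 3 yields

$$c_3nK'/2\le7Q+C\sqrt{n\min(K,d)\,Q}.$$

As $K'\le\min(K,d)$, this implies $Q\ge cnK'^2/\min(K,d)$.

If $K\le m$, then $Q\ge cnr_0$, so that $(pk)^2\ge cd\ge c\mu^2$. If $K>m$, then $npk\ge Q\ge cnm^2/d\ge cn\mu$. Both conclusions contradict $pk\le c_2\mu$ when $c_2$ is small.

*Case 2: $\lambda>2\eta\lambda_*$.* Insert the zero pair into (6), and apply (II) to $\hat\Theta$. Since $\|\hat\Theta\|_\Omega^2\le5Q$ and $4\nu\le Q$, we obtain

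$$\eta\lambda_*\hat P\le(10+5\gamma)Q .\tag{7}$$

An observed cell of a block with $|\hat\theta_{ji}|<1/4$ contributes at least $9/16$ to $\|\Delta\|_\Omega^2$. Hence at least $Q/2-2Q/9\ge Q/4$ observed cells of the blocks have $|\hat\theta_{ji}|\ge1/4$.

For each such cell, the $L_1$-norms of row $j$ of $\hat A$ and row $i$ of $\hat B$ have product at least $1/4$, and so have sum at least 1. Since $J_\tau$ is nondecreasing and subadditive on $[0,\infty)$, the two rows together carry a penalty of at least $J_\tau(1)=1$. Each row is counted for at most $2pk$ cells, so

$$\hat P\ge Q/(8pk).$$

With (7), this gives $\eta\mu\le8(10+5\gamma)pk$, which again contradicts $pk\le c_2\mu$ when $c_2$ is small. Hence (2) holds in both theorems. ∎
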